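\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ex}{\mathrm e}
\newcommand{\im}{\mathrm i}
\newcommand{\stp}{\stackrel{\P}{\rightarrow}}
\newcommand{\tr}[1]{\left\langle #1\right\rangle}
\allowdisplaybreaks

\begin{document}
\title[Consistency of distance covariance]{Consistency of the distance covariance for stochastic processes: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsui, Mikosch and Samorodnitsky defined a distance covariance of two stochastic processes by observing them at Poisson times. Their consistency result gives convergence in probability of its sample version when moments of order $\alpha$ are bounded. We find necessary and sufficient conditions for this convergence, and also for almost sure convergence, with no prior assumption on the moments, smoothness or dependence of the processes. In particular, a moment condition of order $\alpha/2$ already gives almost sure convergence. The criteria also cover the classical distance covariance of random vectors.
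\end{abstract}
\keywords{Distance covariance, stochastic process, law of large numbers, heavy tails, $U$-statistic}
\subjclass{Primary 62G20; Secondary 60F15 62H20 62M99}
\maketitle

\section{Sample distance covariance for processes on $[0,1]$}\label{sec:1}

Let $X$ and $Y$ be real-valued processes on $[0,1]$, defined on a common probability space. We view them as random elements of a path space on which evaluation is jointly measurable in path and time. This covers continuous and c\`adl\`ag paths. For a vector of times $\theta=(x_1,\ldots,x_k)$ write $X_\theta=(X(x_1),\ldots,X(x_k))$, define $Y_\theta$ likewise, and put
\[
\Delta(\theta,s,t)=\E\,\ex^{\im s\cdot X_\theta+\im t\cdot Y_\theta}-\E\,\ex^{\im s\cdot X_\theta}\;\E\,\ex^{\im t\cdot Y_\theta},\qquad s,t\in\R^k .
\]
Fix $\alpha\in(0,2)$. Let $g_k(s)=c_k|s|^{-k-\alpha}$, normalized by $\int_{\R^k}(1-\cos (s\cdot z))g_k(s)\,ds=|z|^\alpha$. Let $\mu_\theta(ds,dt)=g_k(s)g_k(t)\,ds\,dt$, with $\mu_\theta=0$ for $k=0$. We identify a unit rate Poisson process $N$ on $[0,1]$ with the vector of its $N(1)$ points. The \emph{distance covariance} of Matsui, Mikosch and Samorodnitsky \cite[Section 3]{MMS} is
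\[
T=\E\,\tau(N)\in[0,\infty],\qquad\text{where}\quad \tau(\theta)=\int|\Delta(\theta,s,t)|^2\,\mu_\theta(ds,dt).
\]
For stochastically continuous processes it vanishes exactly when $X$ and $Y$ are independent.

Let $Z_i=(X_i,Y_i)$ be iid copies of $(X,Y)$, and let $(N_m)$ be an independent sequence of iid copies of $N$. Define $\Delta_n$ and $\tau_n$ as $\Delta$ and $\tau$, using the empirical law of $Z_1,\ldots,Z_n$. With $d^X_{ij}=|X_{i,\theta}-X_{j,\theta}|^\alpha$ and $d^Y_{ij}=|Y_{i,\theta}-Y_{j,\theta}|^\alpha$ one has (see \cite{SRB})
\begin{equation}\label{eq:taun}
\tau_n(\theta)=\frac1{n^2}\sum_{i,j}d^X_{ij}d^Y_{ij}+\frac1{n^4}\sum_{i,j}d^X_{ij}\sum_{i,j}d^Y_{ij}-\frac2{n^3}\sum_{i,j,j'}d^X_{ij}d^Y_{ij'} .
\end{equation}
The \emph{sample distance covariance} is $T_{n,l}=l^{-1}\sum_{m=1}^l\tau_n(N_m)$. We say that
\begin{itemize}
\item the \emph{weak law} holds if $T<\infty$ and $T_{n,l_n}\stp T$ for every integer sequence $l_n\to\infty$;
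\item the \emph{strong law} holds if $T<\infty$ and $T_{n,l}\to T$ a.s.\ as $n\wedge l\to\infty$.
\end{itemize}
Proposition 3.1 of \cite{MMS}, read as in Remark~\ref{rem:1} below, asserts the weak law under the condition
\begin{equation}\label{eq:MMS}
\sup_{0\le x\le1}\E\big[|X(x)|^\alpha+|Y(x)|^\alpha+|X(x)Y(x)|^\alpha\big]<\infty .
\end{equation}
Our aim is to find all pairs $(X,Y)$ which satisfy either law.

Neither $T$ nor $T_{n,l}$ changes when deterministic functions are subtracted from $X$ and $Y$, and the smallest median of $X(x)$ is measurable in $x$. We may therefore assume that
\begin{equation}\label{eq:med}
\text{$0$ is a median of $X(x)$ and of $Y(x)$ for every $x$.}
\end{equation}
Let $\lambda$ be the sum of Lebesgue measure on $[0,1]^2$ and the uniform distribution on the diagonal. We write $\omega=(x,y,u,v)\in[0,1]^2\times(0,\infty)^2$ and $\nu(d\omega)=\lambda(dx,dy)\,du\,dv$. The conditions involve the exceedance indicators and their means,
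\[
I(\omega)=\1(|X(x)|^\alpha>u),\qquad J(\omega)=\1(|Y(y)|^\alpha>v),\qquad p=\E I,\qquad q=\E J,
\]
and the random variable
\[
H=\int IJ\,d\nu=\int_0^1|X(x)Y(x)|^\alpha dx+\int_0^1|X(x)|^\alpha dx\int_0^1|Y(y)|^\alpha dy .
\]
Let $Y'$ be a copy of $Y$ independent of $X$, and define $J'$ and $H'$ with $Y'$ in place of $Y$. For a weight function $w(\omega)\ge0$ put
\begin{equation}\label{eq:kappa}
K=1\wedge\Big(n^{-4}\!\int IJ'w\,d\nu\Big),\qquad
\kappa_n(w)=\E\Big[\frac{n^2K}{1+n\,\E[K\mid X]+n\,\E[K\mid Y']}\Big].
\end{equation}
We need two weights. With $a_n=1+np$ and $b_n=1+nq$, they are
\[
w_n=(a_nb_n)\wedge\frac{n^2}{a_nb_n}\qquad\text{and}\qquad w_n^*=a_n+b_n .
\]

\begin{theorem}\label{thm}
Let $\alpha\in(0,2)$ and let $X,Y$ be centered as in \eqref{eq:med}.
\begin{enumerate}
\item The weak law holds if and only if
\begin{equation}\label{eq:W}
T<\infty,\qquad n\,\P(H>n^2)\to0,\qquad \kappa_n(w_n)\to0 .
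\end{equation}
\item The strong law holds if and only if
\begin{equation}\label{eq:S}
\E\sqrt H<\infty,\qquad \int p^2q^2\,d\nu<\infty,\qquad \sum_{m\ge1}\kappa_{2^m}(w^*_{2^m})<\infty .
\end{equation}
If \eqref{eq:S} fails, then $\limsup_nT_{n,l_n}=\infty$ a.s.\ whenever $(l_n)$ grows fast enough.
\item If $T=\infty$, then $T_{n,l}\to\infty$ a.s.\ as $n\wedge l\to\infty$.
\end{enumerate}
\end{theorem}

In many situations the conditions on $\kappa_n$ need not be checked.

\begin{corollary}\label{cor:proc}
\begin{enumerate}
\item If $\E\sqrt H+\E\sqrt{H'}<\infty$, then the strong law holds. Here \eqref{eq:med} is not required.
\item If $\E\sqrt{H'}<\infty$, then the strong law is equivalent to $\E\sqrt H<\infty$, and the weak law is equivalent to $T<\infty$ together with $n\,\P(H>n^2)\to0$.
\item If $X$ and $Y$ are independent, the strong law is equivalent to $\E\sqrt H<\infty$. If $X=Y$, it is equivalent to $\E\big(\int_0^1|X(x)|^{2\alpha}dx\big)^{1/2}<\infty$.
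\end{enumerate}
\end{corollary}

By the Cauchy--Schwarz inequality, \eqref{eq:MMS} implies the hypothesis of part (1). So does the condition $\E[(1+\sup|X|)^{\alpha/2}(1+\sup|Y|)^{\alpha/2}]<\infty$, in which the exponent is halved.

The proofs apply without change to random vectors $X,Y\in\R^d$; vectors of different dimensions are padded with zeros. Then $N$ is replaced by the fixed vector $(1,\ldots,d)$ and $\lambda$ by counting measure on $\{1,\ldots,d\}^2$. The quantities $T=\tau$ and $T_{n,l}=\tau_n$ become those of Sz\'ekely, Rizzo and Bakirov \cite{SRB}. In both settings we put
\begin{equation}\label{eq:en}
e_n=\int_{\{p\wedge q\ge1/n\}}\big(n^{-1}\wedge pq\big)^2\,d\nu .
\end{equation}

\begin{corollary}\label{cor:vec}
Let $X,Y$ be random vectors, neither of them a.s.\ constant.
\begin{enumerate}
\item If $\E[(1+|X|)^{\alpha/2}(1+|Y|)^{\alpha/2}]<\infty$, then $\tau_n\to\tau<\infty$ a.s. Otherwise $\limsup_n\tau_n=\infty$ a.s.
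\item Let the coordinates be centered at their medians and let $\tau<\infty$. Then $\tau_n\stp\tau$ if and only if $n\,\P(|X|^\alpha|Y|^\alpha>n^2)\to0$ and $e_n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:1}
1. In the display of Proposition 3.1 in the arXiv version of \cite{MMS}, the two factors in the middle term of \eqref{eq:taun} are averaged over $(N_m)$ separately. We take this to be a slip, since in formula (3.3) there both factors contain the same $N$. For bounded independent processes which are constant in time, the displayed statistic would converge to $-\operatorname{var}(N(1)^{\alpha/2})\,\E|X_1-X_2|^\alpha\,\E|Y_1-Y_2|^\alpha$, while $T=0$.\\
2. The conditions on $\kappa_n$ depend only on the marginal laws of $X$ and $Y$. They cannot be omitted (Examples~\ref{ex:weak} and \ref{ex:lac}), and the simpler condition $\E\sqrt{H'}<\infty$ is not necessary (Example~\ref{ex:H'}).\\
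3. As in \cite{MMS}, the weak law refers to all sequences $l_n\to\infty$. We do not characterize convergence along a single prescribed, slowly growing sequence.
\end{remark}

Strong consistency for vectors under $\E|X|^\alpha+\E|Y|^\alpha<\infty$ goes back to \cite{SRB}; see \cite{BKS} for other weight measures. After work of Lyons \cite{Ly} and Jakobsen \cite{Jak}, Janson \cite[Theorem 4.4]{Jan} proved it under the same moments in separable metric spaces. He also studied when the population quantity stays finite without these moments. His theorem does not cover $T_{n,l}$, and Example~\ref{ex:tent} shows that its analog for $T_{n,l}$ is false. The papers \cite{DMMST,MMRT} treat a different distance covariance for processes and fields, based on $L^2$-distances between paths, and give sufficient conditions for its limit theory.

Half moments appear in Sejdinovic et al.\ \cite{SSGF} as the condition for a kernel mean embedding to exist. Together with the strong law in Hilbert space, this observation yields the first sentence of Corollary~\ref{cor:vec}(1), which we do not claim as new; see also \cite{DFG} for consistency of kernel dependence measures. We know of no earlier necessary and sufficient conditions for either law, even for real-valued $X$ and $Y$.

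The functional $\kappa_n$ is a smoothed form of the conditions of Zhang \cite{Zh} and Lata\l a and Zinn \cite{LZ} for strong laws of $U$-statistics. Their theorems concern convergence to zero for nonnegative or symmetrized kernels. The kernel in \eqref{eq:taun} is signed, and its three terms may diverge separately. Most of our work consists in reducing it to nonnegative counts.

Section~\ref{sec:2} carries out this reduction. The strong law is treated in Section~\ref{sec:3} and the weak law in Section~\ref{sec:4}. Section~\ref{sec:5} contains the proofs of the corollaries and the examples.

\section{Distance covariance and exceedance counts}\label{sec:2}

Let $\mu(d\theta,ds,dt)=\P(N\in d\theta)\,\mu_\theta(ds,dt)$. We write $\|\cdot\|_\beta$ for the norm of $L^\beta(\mu)$ or $L^\beta(\nu)$, according to the argument, and $\|\cdot\|=\|\cdot\|_2$. Thus $T=\|\Delta\|^2$. The positive constants $c,C$ may change from line to line; they depend neither on $n$ nor on the law of $(X,Y)$. Put
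\[
f=1-\ex^{\im s\cdot X_\theta},\qquad h=1-\ex^{\im t\cdot Y_\theta},\qquad r=\E[IJ].
\]
The quantities $f_i,h_i,I_i,J_i,H_i$ are computed from $Z_i$. The averages over $i\le n$ of $f_i$, $h_i$, $f_ih_i$ are $\bar f_n$, $\bar h_n$, $\overline{fh}_n$, and those of $I_i$, $J_i$, $I_iJ_i$ are $\hat p_n$, $\hat q_n$, $\hat r_n$. Then
\[
\Delta=\E[fh]-\E f\,\E h,\qquad \Delta_n=\overline{fh}_n-\bar f_n\bar h_n .
\]
Given their number, the points of $N$ are distributed like an iid uniform sample. Hence, for each real $\gamma$ and all measurable $F\ge0$,
\begin{equation}\label{eq:design}
c_\gamma\int F\,d\lambda\le\E\sum_{x,y\in N}N(1)^\gamma F(x,y)\le C_\gamma\int F\,d\lambda .
\end{equation}
Apart from the finiteness of $\lambda$, this is the only property of $N$ and $\lambda$ which we use. It is obvious in the vector case.

\subsection{An upper bound}
For a measurable function $\psi(\omega)\ge0$ define
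\[
A\psi(\theta,s,t)=\sum_{j,j'=1}^k\int_0^2\!\!\int_0^2\psi\big(x_j,x_{j'},(z_1/|s_j|)^\alpha,(z_2/|t_{j'}|)^\alpha\big)\,dz_1\,dz_2 .
\]
We have
\[
|f|\le\sum_{j=1}^k2\wedge|s_jX(x_j)|=\sum_{j=1}^k\int_0^2\1\big(|X(x_j)|^\alpha>(z/|s_j|)^\alpha\big)\,dz,
\]
and similarly for $h$. Therefore $|f_ih_{i'}|\le A(I_iJ_{i'})$ for all $i,i'$.

The image of $g_k(s)\,ds$ under $s\mapsto s_j$ has density $g_1$, by scaling and the normalization of $g_k$. Its image under $s\mapsto(z/|s_j|)^\alpha$ is thus $(2c_1/\alpha)z^{-\alpha}du$. Let $\beta>1\vee\alpha$. Since $\int_0^2z^{-\alpha/\beta}dz<\infty$, the inequalities of H\"older and Minkowski give
\[
\int(A\psi)^\beta d\mu_\theta\le Ck^{2\beta-2}\sum_{j,j'=1}^k\iint\psi(x_j,x_{j'},u,v)^\beta\,du\,dv .
\]
Integrating over $\theta$ and using \eqref{eq:design}, we arrive at the following lemma.

\begin{lemma}\label{lem:upper}
For $\beta>1\vee\alpha$ we have $\|A\psi\|_\beta\le C\|\psi\|_\beta$. Moreover $|f_ih_j|\le A(I_iJ_j)$ for all $i,j$. In particular,
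\[
\|fh\|_\beta^\beta\le CH,\qquad|\Delta|\le A(r+pq),\qquad|\Delta_n|\le A(\hat r_n+\hat p_n\hat q_n).
\]
\end{lemma}

\subsection{Lower bounds}
The effect of one additional observation is measured by
\[
L_n=\|(n+1)\Delta_{n+1}-n\Delta_n\|^2 .
\]
Part (2) of the next lemma is the only place where \eqref{eq:med} enters.

\begin{lemma}\label{lem:lower}
\begin{enumerate}
\item For all $\delta\in(0,\infty]$ we have $\|\delta\wedge\hat p_n\hat q_n\|\le C\,\big\|\delta\wedge|\bar f_n\bar h_n|\big\|$.
\item There is $c_0>0$ such that $\P(L_n\ge c_0H_{n+1}\mid Z_{n+1})\ge1/128$ a.s.\ for all $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be a probability measure on $\R^k$ with characteristic function $\varphi$, and put $Q_u=Q(|z|^\alpha>u)$. We claim that for nondecreasing $\Phi\ge0$,
\begin{equation}\label{eq:basic}
\int\Phi(|1-\varphi(s)|)\,g_k(s)\,ds\ge c\int_0^\infty\Phi(Q_u/6)\,du,
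\end{equation}
with $c$ independent of $k$. We use a Gaussian mixture, as in \cite{DMMST,Jan}. Let $\xi$ be standard normal in $\R^k$. The image of $du\,\P(\xi\in dz)$ under $(u,z)\mapsto u^{-1/\alpha}z$ is rotation invariant and gives mass $\varrho^{-\alpha}\E|\xi|^\alpha$ to $\{|s|>\varrho\}$. So it is a multiple of $g_k(s)\,ds$. Integrating $1-\cos s_1$ shows that the factor is $\int_0^\infty(1-\exp(-u^{-2/\alpha}/2))\,du$. For fixed $u$,
\[
|1-\varphi(u^{-1/\alpha}\xi)|\ge V:=\int_{|z|^\alpha>u}\big(1-\cos(u^{-1/\alpha}\xi\cdot z)\big)\,Q(dz).
\]
Here $0\le V\le2Q_u$ and $\E V\ge(1-\ex^{-1/2})Q_u\ge Q_u/3$. Hence $\P(V\ge Q_u/6)\ge1/12$, and \eqref{eq:basic} follows.

(1) Apply \eqref{eq:basic} to the empirical law of the $X_{i,\theta}$ for fixed $t$, and then to that of the $Y_{i,\theta}$ for fixed $u$. The norm of a vector dominates each coordinate. So for all $j,j'\le k$,
\[
\int\big(\delta\wedge|\bar f_n\bar h_n|\big)^2d\mu_\theta\ge c\iint\big(\delta\wedge(\hat p_n\hat q_n)(x_j,x_{j'},u,v)\big)^2du\,dv .
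\]
Average over $j,j'$ and use \eqref{eq:design} with $\gamma=-2$.

(2) The updating formula for a sample covariance reads
\[
(n+1)\Delta_{n+1}-n\Delta_n=\frac n{n+1}(f_{n+1}-\bar f_n)(h_{n+1}-\bar h_n).
\]
We have $|f_{n+1}-\bar f_n|=|1-\varphi|$ if $Q$ is the empirical law of $X_{i,\theta}-X_{n+1,\theta}$, $i\le n$. Let $F_X(x)$ be the fraction of $i\le n$ with $X_i(x)X_{n+1}(x)\le0$, and define $F_Y$ likewise. Then $Q_u\ge F_X(x_j)$ for $u<|X_{n+1}(x_j)|^\alpha$. Using \eqref{eq:basic} with $\Phi(z)=z^2$ and averaging as before, we get $L_n\ge cU$, where
\[
U=\int|X_{n+1}(x)Y_{n+1}(y)|^\alpha F_X(x)^2F_Y(y)^2\,\lambda(dx,dy)\le H_{n+1}.
\]
Condition on $Z_{n+1}$. By \eqref{eq:med}, the mean of $F_X(x)F_Y(y)$ is at least $(n-1)/(4n)\ge1/8$. So the mean of $U$ is at least $H_{n+1}/64$. If $H_{n+1}<\infty$, it follows that $U\ge H_{n+1}/128$ with probability at least $1/128$. If $H_{n+1}=\infty$, truncate $|X_{n+1}(x)Y_{n+1}(y)|^\alpha$ at level $M$ and let $M\to\infty$.
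\end{proof}

\subsection{Integrals of counts}
For a random variable $U\in[0,\infty]$ write $\tr U=\E[1\wedge U]$. This functional is monotone and subadditive, and $\tr{CU}\le C\tr U$ for $C\ge1$. Also, $U_n\stp0$ if and only if $\tr{U_n}\to0$. For square integrable $U$, the Cauchy--Schwarz inequality and $U/(1+U)\le1\wedge U$ give
\begin{equation}\label{eq:PZ}
(\E U)^2\le\tr U\,(\E U+\E U^2).
\end{equation}
Fix $n$. Let $(Y_j')$ be iid copies of $Y$, independent of the sample, with indicators $J'_j$. Define the functions of $\omega$
\[
S=\sum_{i\le n}I_i,\qquad R=\sum_{j\le n}J_j',\qquad W=\sum_{i,j\le n,\ i\ne j}I_iJ_j .
\]
On $\{I_i(\omega)=1\}$, the conditional law of $S(\omega)$ given $X_i$ is that of $S^+=1+\mathrm{Bin}(n-1,p)$. Define $R^+$ likewise, with $q$ in place of $p$.

The mean $m$ of $S^+$ lies in $[a_n/2,a_n]$, and its variance is at most $m$. Thus $\P(S^+>8a_n)\le1/8$. Furthermore $\P(S^+<a_n/8)\le\P(S^+<m/4)$, which is zero for $m\le4$ and at most $4/9$ otherwise. Therefore the event
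\[
G(\omega)=\{a_n/8\le S\le8a_n,\ b_n/8\le R\le8b_n\}
\]
satisfies
\begin{equation}\label{eq:G}
\P(G(\omega)\mid X_i,Y_j')\ge1/9\qquad\text{on }\{I_i(\omega)J_j'(\omega)=1\}.
\end{equation}
We also have
\begin{equation}\label{eq:bin}
\E[S^+\1(S^+>2np)]\le8 .
\end{equation}
This is clear for $np\le2$. If $np>2$ and $S^+>2np$, then $S^+-m\ge np/2$ and $S^+\le4(S^+-m)\le8(S^+-m)^2/(np)$, while the variance of $S^+$ is at most $np$.

\begin{lemma}\label{lem:kappa}
For every weight $w\ge0$,
\[
c\,(1\wedge\kappa_n(w))\le\tr{n^{-4}\int SR\,w\,\1_G\,d\nu}\le\tr{n^{-4}\int SR\,w\,d\nu}\le C\kappa_n(w).
\]
\end{lemma}

\begin{proof}
By monotone and bounded convergence we may assume that $w$ is $\nu$-integrable. Put $\widetilde K_{ij}=n^{-4}\int I_iJ_j'w\,d\nu$, $K_{ij}=1\wedge\widetilde K_{ij}$ and
\[
K^0_{ij}=\frac{K_{ij}}{1+n\,\E[K_{ij}\mid X_i]+n\,\E[K_{ij}\mid Y_j']} .
\]
Then $\kappa:=\kappa_n(w)=\E\sum_{i,j}K^0_{ij}$.

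For the upper bound let $\Sigma=\sum_{i,j}K_{ij}$ and $B_{ij}=\sum_{j'\ne j}K_{ij'}+\sum_{i'\ne i}K_{i'j}\le\Sigma$. Then
\[
1\wedge\sum_{i,j}\widetilde K_{ij}=1\wedge\Sigma\le\frac{2\Sigma}{1+\Sigma}\le2\sum_{i,j}\frac{K_{ij}}{1+B_{ij}} .
\]
Given $(X_i,Y_j')$, the variable $B_{ij}$ is a sum of independent $[0,1]$-valued terms. If $m$ is its conditional mean, Chebyshev's inequality bounds the conditional mean of $1/(1+B_{ij})$ by $2/(2+m)+1\wedge(4/m)\le C/(3+m)$. The denominator of $K_{ij}^0$ is at most $3+m$, so the upper bound follows.

For the lower bound note that $K^0_{ij}$, $n\,\E[K^0_{ij}\mid X_i]$ and $n\,\E[K^0_{ij}\mid Y_j']$ are all at most $1$. Expanding the square as in \cite[Lemma 1]{LZ}, we get $\E(\sum_{i,j}K^0_{ij})^2\le\kappa^2+3\kappa$. With $0/0=0$, put
\[
U=\sum_{i,j}\frac{K^0_{ij}}{\widetilde K_{ij}}\;n^{-4}\int I_iJ_j'\,w\,\1_G\,d\nu .
\]
Then $U\le n^{-4}\int SRw\1_G\,d\nu$ and $U\le\sum_{i,j}K^0_{ij}$, while $\E U\ge\kappa/9$ by \eqref{eq:G}. Now \eqref{eq:PZ} gives $\tr U\ge\kappa/(81(4+\kappa))$.
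\end{proof}

The next lemma reduces nonlinear functions of the counts to the bilinear expression just treated. The random partition in its last part is a standard decoupling device; see \cite{dG} for such methods.

\begin{lemma}\label{lem:lin}
Let $\chi_1(\omega,\cdot),\chi_2(\omega,\cdot)\ge0$, and put $\bar\chi_1=\E\chi_1(\omega,S^+)$, $\bar\chi_2=\E\chi_2(\omega,R^+)$.
\begin{enumerate}
\item For every $\sigma$-finite measure $\rho$ we have $\tr{\int S\chi_1(\omega,S)\,d\rho}\le n\tr{\int I\bar\chi_1\,d\rho}$. This holds for any iid sequence of random indicator functions.
\item If $\bar\chi_1\bar\chi_2\le w$, then $\tr{n^{-4}\int SR\,\chi_1(\omega,S)\chi_2(\omega,R)\,d\nu}\le C\kappa_n(w)$.
\item If $\Phi(\omega,\cdot)\ge0$ is nondecreasing, then $\tr{\int\Phi(\omega,W/8)\,d\nu}\le7\tr{\int\Phi(\omega,SR)\,d\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The integral equals $\sum_i\int I_i\chi_1(\omega,S)\,d\rho$. Given $X_i$, the $i$th term has mean $\xi_i=\int I_i\bar\chi_1\,d\rho$. Use subadditivity and Jensen's inequality.

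(2) By \eqref{eq:PZ} for $U=\sum_i1\wedge\xi_i$, we have $1\wedge(n\tr{\xi_1})\le3\tr{\sum_i\xi_i}$. So part (1) yields
\[
\tr{\int S\chi_1(\omega,S)\,d\rho}\le3\tr{\int S\bar\chi_1\,d\rho}.
\]
Apply this conditionally on $(Y_j')$. Then apply its analog for $R$ conditionally on $(X_i)$, and finally Lemma~\ref{lem:kappa}.

(3) By truncation we may assume that $z=\int\Phi(\omega,W/8)\,d\nu$ is finite. Let $\sigma$ be a uniformly distributed subset of $\{1,\ldots,n\}$, independent of the sample, and put $W_\sigma=\sum_{i\in\sigma}I_i\sum_{j\notin\sigma}J_j$. Condition on the sample. Since $0\le W_\sigma\le W$ and $W_\sigma$ has mean $W/4$, the event $\{W_\sigma\ge W/8\}$ has probability at least $1/7$ for each $\omega$. Hence
\[
U=\int\Phi(\omega,W/8)\,\1(W_\sigma\ge W/8)\,d\nu
\]
lies in $[0,z]$ and has mean at least $z/7$. By concavity, $1\wedge U$ has mean at least $(1\wedge z)/7$. On the other hand $U\le\int\Phi(\omega,W_\sigma)\,d\nu$. Given $\sigma$, the process $W_\sigma$ has the same law as $\sum_{i\in\sigma}I_i\sum_{j\notin\sigma}J'_j\le SR$.
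\end{proof}

\section{The strong law}\label{sec:3}

\subsection{Averaging over the Poisson processes}
For a function $F(\theta,s,t)$, which may depend on the sample $(Z_i)$, put
\[
\|F\|_{(l)}^2=\frac1l\sum_{m=1}^l\int|F(N_m,s,t)|^2\,\mu_{N_m}(ds,dt).
\]
Thus $T_{n,l}=\|\Delta_n\|_{(l)}^2$. Given the sample, $\|F\|^2_{(l)}$ is an average of iid nonnegative variables with mean $\|F\|^2$. The law of large numbers and the maximal inequality for reversed martingales give
\begin{equation}\label{eq:max}
\|F\|_{(l)}\to\|F\|\ \text{ a.s.},\qquad\P\Big(\sup_l\|F\|^2_{(l)}>\varepsilon\Big)\le\tr{\|F\|^2/\varepsilon}.
\end{equation}
Since $f$ and $h$ are bounded, the law of large numbers and Fubini's theorem show that, almost surely,
\begin{equation}\label{eq:ae}
\Delta_n\to\Delta\qquad\mu\text{-a.e.}
\end{equation}
Apply \eqref{eq:max} to $F=\inf_{n\ge n_0}|\Delta_n|$ and let $n_0\to\infty$. This gives $\liminf_{n\wedge l\to\infty}T_{n,l}\ge T$ a.s., which proves Theorem~\ref{thm}(3).

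Put $T_n=\|\Delta_n\|^2\in[0,\infty]$. By \eqref{eq:max} there are integers $l_n^0\ge n$ such that $|\arctan T_{n,l}-\arctan T_n|>2^{-n}$ has probability at most $2^{-n}$ for each $l\ge l_n^0$. Consequently,
\begin{equation}\label{eq:fast}
\arctan T_{n,l_n}-\arctan T_n\to0\ \text{ a.s.}\qquad\text{whenever }l_n\ge l_n^0 .
\end{equation}

\subsection{Sufficiency}
Assume \eqref{eq:S}. We isolate the counts which are much larger than expected by putting
\[
\zeta_n=\hat r_n\1(\hat r_n>2r)+n^{-2}W\,\1(W>32n^2pq).
\]
Since $n^2\hat p_n\hat q_n=W+n\hat r_n$, we have
\begin{equation}\label{eq:dom}
\hat r_n+\hat p_n\hat q_n\le4r+32pq+2\zeta_n .
\end{equation}
To the first term of $\zeta_n$ we apply Lemma~\ref{lem:lin}(1) and \eqref{eq:bin}, for the indicators $I_iJ_i$. To the second we apply Lemma~\ref{lem:lin}(3) with $\Phi(\omega,z)=n^{-4}z^2\1(z>4n^2pq)$. Here
\[
\Phi(\omega,SR)\le n^{-4}S^2R^2\big(\1(S>2np)+\1(R>2nq)\big).
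\]
By \eqref{eq:bin}, the two summands are covered by Lemma~\ref{lem:lin}(2), with $\bar\chi_1\bar\chi_2\le8b_n$ and $\bar\chi_1\bar\chi_2\le8a_n$ respectively. We obtain
\[
\tr{\|\zeta_n\|^2}\le Cn\tr{H/n^2}+C\kappa_n(w_n^*).
\]
Because $\sum_m2^m\wedge(2^{-m}H)\le4\sqrt H$, the right-hand side is summable over $n=2^m$. By Lemma~\ref{lem:upper}, \eqref{eq:max} and the Borel--Cantelli lemma,
\begin{equation}\label{eq:rem}
\sup_l\|A\zeta_{2^m}\|_{(l)}\to0\quad\text{a.s.},\qquad m\to\infty .
\end{equation}

Minkowski's inequality gives $\|r\|\le\E\sqrt H$. Hence $B=129\,A(r+pq)$ belongs to $L^2(\mu)$, and $T<\infty$. For $2^{m-1}<n\le2^m$, the left-hand side of \eqref{eq:dom} is at most four times its value at $2^m$. So Lemma~\ref{lem:upper} gives $|\Delta_n-\Delta|\le B+8A\zeta_{2^m}$. If also $n\ge n_0$, then
\[
|\Delta_n-\Delta|\le B_{n_0}+8A\zeta_{2^m},\qquad\text{where}\quad B_{n_0}=B\wedge\sup_{j\ge n_0}|\Delta_j-\Delta| .
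\]
By \eqref{eq:max} and \eqref{eq:rem}, almost surely for every $n_0$,
\[
\limsup_{n\wedge l\to\infty}\|\Delta_n-\Delta\|_{(l)}\le\|B_{n_0}\| .
\]
This bound tends to zero as $n_0\to\infty$, by \eqref{eq:ae} and dominated convergence. Since $\|\Delta\|_{(l)}^2\to T$ a.s., the strong law follows.

\subsection{Necessity}
Suppose that $(T_{n,l_n})$ is bounded with positive probability for some sequence $l_n\ge l_n^0$. This is the case under the strong law. By \eqref{eq:fast} and the Hewitt--Savage zero-one law, $\limsup_nT_n$ is a.s.\ equal to a finite constant. So there is $\gamma<\infty$ such that a.s.\ $L_n\le\gamma n^2$ for all large $n$.

Assume that $\E\sqrt H=\infty$. Then the independent events $E_n=\{c_0H_{n+1}>\gamma n^2\}$ occur infinitely often a.s. By Lemma~\ref{lem:lower}(2), the event $F_n=\{L_n\ge c_0H_{n+1}\}$ has probability at least $1/128$ given $Z_{n+1},Z_{n+2},\ldots$. Decomposing according to the last $n\in[n_1,n_2]$ for which $E_n$ occurs, we find
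\[
\P\Big(\bigcup_{n=n_1}^{n_2}E_n\cap F_n\Big)\ge\frac1{128}\,\P\Big(\bigcup_{n=n_1}^{n_2}E_n\Big).
\]
So $L_n>\gamma n^2$ infinitely often with positive probability, a contradiction.

Thus $\E\sqrt H<\infty$. Then $\|\overline{fh}_n\|\le Cn^{-1}\sum_{i\le n}\sqrt{H_i}$ is a.s.\ bounded, and so $\limsup_n\|\bar f_n\bar h_n\|<\infty$ a.s. Lemma~\ref{lem:lower}(1) with $\delta=\infty$ shows that
\begin{equation}\label{eq:S'}
\E\sqrt H<\infty\qquad\text{and}\qquad\limsup_n\|\hat p_n\hat q_n\|<\infty\ \text{ a.s.}
\end{equation}

It remains to derive \eqref{eq:S} from \eqref{eq:S'}. Fatou's lemma gives $\|pq\|<\infty$. Consider
\[
Q_n=n^{-4}\int SR\,(S+R)\,d\nu\le2n^{-4}\int S^2R^2\,d\nu .
\]
For $n=2^m$, build a copy of $Q_n$ from the $X_i$ with $2n<i\le3n$ and the $Y_j$ with $3n<j\le4n$. These copies are independent for different $m$, and they are at most $512\,\|\hat p_{4n}\hat q_{4n}\|^2$. By Kolmogorov's zero-one law and the Borel--Cantelli lemma, $\sum_m\P(Q_{2^m}>\gamma')<\infty$ for some finite $\gamma'\ge1$.

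Split the counts for sample size $2n$ into halves. We have
\[
(S_1+S_2)(R_1+R_2)^2\le2\sum_{i,j=1}^2S_iR_j^2,
\]
and the same with $S$ and $R$ interchanged. So $Q_{2n}$ is at most $1/8$ times a sum of four copies of $Q_n$. Therefore
\[
\tr{Q_{2n}/\gamma'}\le4\tr{Q_n/(8\gamma')}\le4\,\P(Q_n>\gamma')+\tfrac12\tr{Q_n/\gamma'} .
\]
Summing over $n=2^m$ gives $\sum_m\tr{Q_{2^m}}<\infty$. On $G$ we have $S+R\ge w_n^*/8$, so Lemma~\ref{lem:kappa} yields the last condition in \eqref{eq:S}.

This completes the proof of Theorem~\ref{thm}(2). We have also obtained a second form of the criterion.

\begin{proposition}\label{prop:S'}
The strong law is equivalent to \eqref{eq:S'}. The sufficiency of \eqref{eq:S'} does not require \eqref{eq:med}.
\end{proposition}

\section{The weak law}\label{sec:4}

Under the conditions \eqref{eq:W}, the functions $\E[fh]$ and $\E f\,\E h$ need not be square integrable, although their difference is. We deal with this by using also the norm of $L^\beta$, for a fixed $\beta\in(1\vee\alpha,2)$.

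\subsection{The mixed term}
Suppose that $n\,\P(H>n^2)\to0$. Integration of the tail gives $\E[H^{\gamma/2}\1(H\le n^2)]=o(n^{\gamma-1})$ for every $\gamma>1$. Put $M_n=\E[fh\,\1(H\le n^2)]$.

With probability tending to one, $\overline{fh}_n$ equals $n^{-1}\sum_{i\le n}f_ih_i\1(H_i\le n^2)$. By Lemma~\ref{lem:upper}, the expected squared $L^2$-distance of this average from $M_n$ is at most $Cn^{-1}\E[H\1(H\le n^2)]\to0$. The same lemma gives
\[
\|M_n\|_\beta\le C\,\E[H^{1/\beta}\1(H\le n^2)]=o(n^{2/\beta-1}).
\]
Since $(n^{-1}\wedge z)^2\le n^{\beta-2}z^\beta$ and $|fh|\le4$, we have proved the following.

\begin{lemma}\label{lem:mixed}
If $n\,\P(H>n^2)\to0$, then
\[
\|\overline{fh}_n-M_n\|\stp0,\qquad\big\|n^{-1}\wedge|M_n|\big\|\to0,\qquad\sup_{\theta,s,t}\big|M_n-\E[fh]\big|=o(1/n).
\]
\end{lemma}

\subsection{Necessity}
Assume the weak law. By \eqref{eq:fast}, $\|\Delta_n\|\stp\|\Delta\|<\infty$. Convergence a.e.\ together with convergence of the norms implies convergence in $L^2$. Using \eqref{eq:ae} and a.s.\ convergent subsequences, we get $\|\Delta_n-\Delta\|\stp0$.

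Suppose that $n\,\P(H>n^2)\ge\delta>0$ along a subsequence. Let $E_n=\{H_{n+1}>n^2\}$, and let $V$ be the number of $i\le n+1$ with $H_i>n^2$. The event $F_n=\{\|\Delta_{n+1}-\Delta\|>\varepsilon\}$ is symmetric in $Z_1,\ldots,Z_{n+1}$. Along the subsequence, the Cauchy--Schwarz inequality therefore gives
\[
\P(F_n\mid E_n)=\frac{\E[V\1_{F_n}]}{\E V}\le\big((1+1/\delta)\,\P(F_n)\big)^{1/2}\to0 .
\]
Moreover, $\Delta_n$ is independent of $E_n$, and
\[
\sqrt{L_n}\le(n+1)\|\Delta_{n+1}-\Delta\|+n\|\Delta_n-\Delta\|+\|\Delta\| .
\]
So $\P(L_n\ge c_0n^2\mid E_n)\to0$, contrary to Lemma~\ref{lem:lower}(2). Hence $n\,\P(H>n^2)\to0$.

Next we use
\[
|\bar f_n\bar h_n|\le|\overline{fh}_n-M_n|+|M_n|+|\Delta_n-\Delta|+|\Delta| .
\]
By Lemma~\ref{lem:mixed} and dominated convergence, $\|n^{-1}\wedge|\bar f_n\bar h_n|\|\stp0$. Then Lemma~\ref{lem:lower}(1) gives $\|n^{-1}\wedge\hat p_n\hat q_n\|\stp0$. If we build $S$ and $R$ from the two halves of a sample of size $2n$, then
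\[
n^{-4}\int(n\wedge SR)^2\,d\nu\le16\,\|(2n)^{-1}\wedge\hat p_{2n}\hat q_{2n}\|^2\stp0 .
\]
On $G$ we have $(n\wedge SR)^2=SR\,\min(SR,n^2/(SR))\ge SR\,w_n/64$. So $\kappa_n(w_n)\to0$ by Lemma~\ref{lem:kappa}, and \eqref{eq:W} holds.

\subsection{Sufficiency}
We first draw two conclusions from the condition on $\kappa_n$. Put $\Omega_n=\{pq>1/n\}$ and recall \eqref{eq:en}.

\begin{lemma}\label{lem:en}
If $\kappa_n(w_n)\to0$, then $e_n\to0$ and $\|n^{-2}W\1_{\Omega_n^c}\|\stp0$.
\end{lemma}

\begin{proof}
On $\{p\wedge q\ge1/n\}$ we have $n^2pq\le a_nb_n\le4n^2pq$ and $(\E S^2R^2)^{1/2}\le2n^2pq$. For a subset $\Omega$ of finite measure put $U=n^{-4}\int_\Omega SR\,w_n\,d\nu$. Then
\[
\E U\ge\frac14\int_\Omega(n^{-1}\wedge pq)^2\,d\nu,
\]
and $\E U^2\le4(\E U)^2$ by Minkowski's inequality. By \eqref{eq:PZ} and Lemma~\ref{lem:kappa}, $\E U/(1+4\E U)\le C\kappa_n(w_n)$, uniformly in $\Omega$. Hence $e_n\to0$.

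On $\Omega_n^c$ we have $a_nb_n\le4n$, and thus $a_nb_n\le16w_n$. Apply Lemma~\ref{lem:lin}(3) with $\Phi(\omega,z)=n^{-4}z^2\1_{\Omega_n^c}$, and then Lemma~\ref{lem:lin}(2). This gives $\tr{\|n^{-2}W\1_{\Omega_n^c}\|^2}\le C\kappa_n(w_n)$.
\end{proof}

Now assume \eqref{eq:W}. Since $\nu(\Omega_n)\le n^2e_n$, we have $\nu(pq>z)=o(z^{-2})$ as $z\downarrow0$. Put $\psi_n=pq\1_{\Omega_n}$ and $\widetilde\psi_n=pq\1_{\Omega_n^c}$. Integration of this tail bound gives
\begin{equation}\label{eq:psi}
\|\psi_n\|_\beta^\beta=o(n^{2-\beta}),\qquad\|\widetilde\psi_n\|_3^3=o(n^{-1}).
\end{equation}
Let $\Gamma=A(pq)=A\psi_n+A\widetilde\psi_n$ and $D_n=\{\Gamma>1/n\}$. By Lemma~\ref{lem:upper}, $\E|f|\,\E|h|\le\Gamma$ and
\[
\mu(D_n)\le(2n)^\beta\|A\psi_n\|_\beta^\beta+(2n)^3\|A\widetilde\psi_n\|_3^3=o(n^2).
\]
So $\mu(\Gamma>z)=o(z^{-2})$ as $z\downarrow0$, and consequently
\begin{equation}\label{eq:Gamma}
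\frac1n\int_{D_n}(1\wedge\Gamma)\,d\mu\to0 .
\end{equation}
We write
\begin{equation}\label{eq:split}
\Delta_n=(1-n^{-1})\,\overline{fh}_n-V_n,\qquad V_n=n^{-2}\sum_{i\ne j}f_ih_j,
\end{equation}
and treat $D_n$ and its complement separately.

\smallskip
\emph{The set $D_n$.} By \eqref{eq:split},
\[
\Delta_n-(1-n^{-1})\Delta=(1-n^{-1})\big(\overline{fh}_n-\E[fh]\big)-(V_n-\E V_n).
\]
Lemma~\ref{lem:mixed} and $\mu(D_n)=o(n^2)$ show that $\|(\overline{fh}_n-\E[fh])\1_{D_n}\|\stp0$. At most $4n^3$ pairs of terms of $V_n$ share an index, so
\[
\E|V_n-\E V_n|^2\le\frac4n\,\E|f_1h_2|^2\le\frac Cn\,(1\wedge\Gamma).
\]
In view of \eqref{eq:Gamma} and $T<\infty$, we conclude that $\|(\Delta_n-\Delta)\1_{D_n}\|\stp0$.

\smallskip
\emph{The set $D_n^c$.} We show that each of $\Delta$, $\overline{fh}_n$ and $V_n$ is negligible here. The sets $D_n^c$ decrease to $\{\Gamma=0\}$, where $f=0$ a.s.\ or $h=0$ a.s., and hence $\Delta=0$. So $\|\Delta\1_{D_n^c}\|\to0$ by dominated convergence.

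On $D_n^c$ we have $|\E[fh]|\le|\Delta|+1/n$. For large $n$, Lemma~\ref{lem:mixed} gives $|M_n|\le|\Delta|+2/n$ there, and therefore
\[
|M_n|\le|\Delta|+2\,(n^{-1}\wedge|M_n|)\qquad\text{on }D_n^c .
\]
Using Lemma~\ref{lem:mixed} again, we get $\|\overline{fh}_n\1_{D_n^c}\|\stp0$.

Finally,
\[
|V_n|\le A(n^{-2}W\1_{\Omega_n^c})+A(\hat p_n\hat q_n\1_{\Omega_n}).
\]
The norm of the first term tends to zero in probability by Lemmas~\ref{lem:upper} and \ref{lem:en}. On $\Omega_n$ we have $np,nq\ge1$, so $\E\hat p_n^4\le Cp^4$ and $\E\hat q_n^4\le Cq^4$. The inequalities of Minkowski and Cauchy--Schwarz now give, on $D_n^c$,
\[
\E\big[A(\hat p_n\hat q_n\1_{\Omega_n})^2\big]\le C(A\psi_n)^2\le Cn^{\beta-2}(A\psi_n)^\beta,
\]
because $A\psi_n\le\Gamma\le1/n$ there. The $\mu$-integral of the right-hand side tends to zero by \eqref{eq:psi} and Lemma~\ref{lem:upper}.

\smallskip
Altogether, $\|\Delta_n-\Delta\|\stp0$. By \eqref{eq:max}, $\sup_l\|\Delta_n-\Delta\|_{(l)}\stp0$ and $\|\Delta\|^2_{(l)}\to T$ a.s. This is the weak law, and Theorem~\ref{thm} is proved.

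\section{Moment conditions and examples}\label{sec:5}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:proc}]
(1) We have $\|\hat p_n\hat q_n\|\le n^{-2}\sum_{i,j\le n}\|I_iJ_j\|$. The diagonal terms are distributed like $\sqrt H$, and the others like $\sqrt{H'}$. A $U$-statistic with integrable kernel converges a.s.\ to its mean \cite{Ho}. So the right-hand side is a.s.\ bounded, and Proposition~\ref{prop:S'} applies.

(2) The statement about the strong law follows from (1) and Theorem~\ref{thm}(2). The pair $(X,Y')$ satisfies the hypothesis of (1), hence also the weak law. Thus $\kappa_n(w_n)\to0$ for this pair. These numbers are the same for $(X,Y)$, so Theorem~\ref{thm}(1) gives the rest.

(3) Under independence, $H$ and $H'$ have the same law. For $X=Y$ put $\xi=(\int_0^1|X(x)|^{2\alpha}dx)^{1/2}$. Then $\xi^2\le H\le2\xi^2$ and $H'\le2\xi\xi'$, where $\xi'$ is an independent copy of $\xi$. In both cases $\E\sqrt H<\infty$ implies $\E\sqrt{H'}<\infty$. Now use (1) and Theorem~\ref{thm}(2).
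\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vec}]
The moment condition is invariant under shifts, so we may assume \eqref{eq:med} throughout. Up to constant factors, $H$ equals $|X|^\alpha|Y|^\alpha$.

(1) Sufficiency follows as in Corollary~\ref{cor:proc}(1). Conversely, if $(\tau_n)$ is bounded with positive probability, then \eqref{eq:S'} holds. In particular, $\E(|X||Y|)^{\alpha/2}<\infty$. Moreover,
\[
\|\hat p_n\hat q_n\|^2=\Big(\sum_{x=1}^d\int_0^\infty\hat p_n^2\,du\Big)\Big(\sum_{y=1}^d\int_0^\infty\hat q_n^2\,dv\Big).
\]
The second factor has a positive lower limit by Fatou's lemma, since $Y$ is not constant. The first is at least $n^{-2}|X_n|^\alpha$. So $|X_n|^{\alpha/2}=O(n)$ a.s., and $\E|X|^{\alpha/2}<\infty$ by the Borel--Cantelli lemma. The same argument applies to $Y$.

(2) By Theorem~\ref{thm}(1) and Lemma~\ref{lem:en}, it suffices to show that $e_n\to0$ implies $\kappa_n(w_n)\to0$. Fix an integer $M\ge1$. For each coordinate the exceedance events are nested. So, with probability at least $1-2d/M$, the product $SR$ vanishes outside $\{p\wedge q\ge1/(Mn)\}$. On that set $n^2pq\le a_nb_n\le(M+1)^2n^2pq$, and therefore
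\[
n^{-4}\,\E[SR]\,w_n\le(M+1)^2\big((Mn)^{-1}\wedge pq\big)^2 .
\]
Hence $\tr{n^{-4}\int SRw_n\,d\nu}\le2d/M+(M+1)^2e_{Mn}$. Let $n\to\infty$, then $M\to\infty$, and apply Lemma~\ref{lem:kappa}.
\end{proof}

\subsection{Examples}

\begin{example}
Let $X,Y$ be independent symmetric $\gamma$-stable L\'evy motions, $\gamma\in(0,2)$. Condition \eqref{eq:MMS} means $\alpha<\gamma$. We show that the true boundary is $\alpha=2\gamma$.

If $\alpha<2\gamma$, then $\E\sup|X|^{\alpha/2}<\infty$ by L\'evy's inequality, and the strong law holds by Corollary~\ref{cor:proc}. On the other hand, independence of increments shows that $\P(\inf_{[1/2,1]}|X|>z)$ is at least of order $z^{-\gamma}$. So $\P(H>n^2)$ is at least of order $n^{-2\gamma/\alpha}$, and the weak law fails for $\alpha\ge2\gamma$. In particular, Cauchy processes satisfy the strong law for every $\alpha\in(0,2)$.
\end{example}

\begin{example}\label{ex:tent}
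Bounded marginal moments of order $\gamma\in[\alpha,2\alpha)$ do not imply the weak law, even for continuous paths. Let $U$ be uniform on $(0,1)$, and let $\xi\ge8^{1/\gamma}$ be independent of $U$ with $\P(\xi>z)\sim1/\log z$. Put
\[
X(x)=Y(x)=\xi\,\big(1-\xi^\gamma|x-U|\big)_+ .
\]
Then \eqref{eq:med} holds and $\sup_x\E|X(x)|^\gamma\le2$. Since $\int|f|^2g_k\,ds=2|X_\theta|^\alpha$, Minkowski's inequality gives $\tau(\theta)^{1/2}\le4\,\E|X_\theta|^\alpha\le8k$. Thus $T<\infty$. But $H\ge\xi^{2\alpha-\gamma}/(2\alpha+1)$, so $n\,\P(H>n^2)\to\infty$.
\end{example}

\begin{example}\label{ex:weak}
The weak law does not imply the strong law. Let $X$ be the indicator of an event of probability $1/3$. Let $Y\ge0$ be a random variable with $XY=0$, $\P(Y=0)>1/2$ and $\P(Y^{\alpha/2}>z)\sim1/(z\log z)$. Then $H=0$, $r=0$ and $\|pq\|<\infty$, so $\tau<\infty$ by Lemma~\ref{lem:upper}. The set $\{p\wedge q\ge1/n\}$ has measure $o(n^2)$, so $e_n\to0$. By Corollary~\ref{cor:vec}, $\tau_n\stp\tau$ while $\limsup_n\tau_n=\infty$ a.s. Of the conditions in \eqref{eq:S}, only the last one fails.
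\end{example}

\begin{example}\label{ex:lac}
The tail condition in \eqref{eq:W} is not enough for the weak law, even for independent real random variables. Let $\Lambda_m=\{8^m+2^i:1\le i\le m\}$, $m\ge1$. Let $\xi,\eta$ be iid with
\[
\P(\xi=2^j)=m^{-1/2}2^{-j},\qquad j\in\Lambda_m,
\]
and with the remaining mass at $0$. Put $X=\xi^{2/\alpha}$ and $Y=\eta^{2/\alpha}$, so that $\tau=0$ and $\sqrt H=\xi\eta$. The number of ways to write an integer as a sum of four powers of $2$ is bounded. Hence $\P(\xi\eta=2^s)=o(2^{-s})$, and $n\,\P(H>n^2)\to0$.

Now take $\log_2n=\frac32\,8^m$ and $j,j'\in\Lambda_m$. On the rectangle $[4^{j-1},4^j)\times[4^{j'-1},4^{j'})$ we have $p\wedge q\ge1/n$ and $n^{-1}\wedge pq\ge m^{-1}2^{-j-j'}$. Each of these $m^2$ disjoint rectangles contributes at least $9/(16m^2)$ to $e_n$. So $e_n\not\to0$, and $\tau_n$ does not tend to $0$ in probability.
\end{example}

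The last two examples carry over to processes which are constant in time. For such processes, $T$ and $T_{n,l}$ are the vector quantities multiplied by $\E N(1)^\alpha$ and $l^{-1}\sum_{m\le l}N_m(1)^\alpha$, respectively.

\begin{example}\label{ex:H'}
The strong law can hold with $\E\sqrt{H'}=\infty$. Let $E_{mj}$, $1\le j\le m$, and $F_m$, $m\ge1$, be pairwise disjoint events with $\P(E_{mj})=\pi_m=8^{-m}$. Write $\hat P_n$ for relative frequencies among the first $n$ observations. Choose $n_m$ such that, with probability at least $1-2^{-m}$, we have $\hat P_n(E_{mj})\le2\pi_m$ for all $j\le m$ and $n\ge n_m$. Let $\P(F_m)=\varepsilon_m=8^{-m}/n_m$.

Next choose disjoint intervals $B_{mj}\subset[0,1]$ of length $\delta_m$, and heights $z_m$, such that
\[
z_m^{2\alpha}\delta_m=(m^2\pi_m\varepsilon_m)^{-2},\qquad m\,z_m^\alpha\delta_m\le1 .
\]
This is possible with $z_m$ large. Let $X=z_m\1_{B_{mj}}$ on $E_{mj}$ and $Y=z_m\sum_{j\le m}\1_{B_{mj}}$ on $F_m$, and let each process vanish otherwise. Then $H=0$, while $\E\sqrt{H'}\ge\sum_m1/m=\infty$.

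The part of $\lambda$ off the diagonal contributes at most $1$ to $\|\hat p_n\hat q_n\|^2$. The diagonal contributes
\[
\sum_m\sum_{j\le m}z_m^{2\alpha}\delta_m\,\hat P_n(E_{mj})^2\hat P_n(F_m)^2 .
\]
By the Borel--Cantelli lemma, a.s.\ for all large $m$, the event $F_m$ does not occur up to time $n_m$ and the bound on $\hat P_n(E_{mj})$ holds afterwards. For such $m$ and all $n$, the $m$th term is at most $4m^{-3}U_m^2$, where $U_m=\sup_n\hat P_n(F_m)/\varepsilon_m$. The maximal inequality gives $\P(U_m>z)\le1/z$, so $\tr{m^{-3}U_m^2}\le2m^{-3/2}$. Hence $\sum_mm^{-3}U_m^2<\infty$ a.s., and the strong law holds by Proposition~\ref{prop:S'}.
\end{example}

\end{document}
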